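# A Sharp Converse to the FC-Limit of Dependency Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Takabatake and Akaho (2026) bound the full conditional divergence between a target distribution and the stationary distribution of a dependency network by the average error of its tables, called the FC-limit. In their experiments, the two quantities nearly agree after learning. We prove a converse and determine the worst-case gap. Consider networks on $n\ge3$ binary variables whose tables are fitted to the target and whose FC-limit is at least $\varepsilon$. For every $\varepsilon$ below an absolute constant, the smallest possible Kullback–Leibler divergence is $\Theta(\varepsilon^2)$, and the smallest possible full conditional divergence is

$$\Theta\bigl(\min\{\varepsilon^2,\ \varepsilon\log n/n^3\}\bigr).$$

Thus, random-scan pseudo-Gibbs sampling never removes the whole error of fitted tables, but it can reduce a constant error to order $\log n/n^3$. The lower bounds come from the entropy produced by m-projections, and the extremal networks are built from error-correcting codes. We also give $N$ samples of three binary variables on which the greedy learner of Takabatake and Akaho returns a network whose FC-limit is too large by a factor $\Omega(N)$.

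**Keywords:** Dependency networks, Pseudo-Gibbs sampling, Full conditional divergence, m-projection, Entropy, Lower bounds

## 1. Introduction

This paper aims to determine how much more accurate a learned dependency network can be than the tables from which it is built.

A dependency network (Heckerman et al., 2000) learns a target distribution $p$ by solving one regression problem per variable. Its model distribution $\pi$ is the stationary distribution of pseudo-Gibbs sampling, which repeatedly redraws a variable from its table. The tables need not be the conditionals of any joint distribution. The full conditionals of $\pi$ therefore differ from the tables in general, and they may use information that every table ignores.

Takabatake and Akaho (2021, 2026) showed that, under random scan, this difference can only help:

$$FC(p\|\pi)\le FC_{\lim}(p).\tag{1}$$

The left-hand side is the average error of the full conditionals of $\pi$. The right-hand side, the *FC-limit*, is the average error of the tables. They adopt the FC-limit as the cost of learning, and on their four datasets it exceeds $FC(p\|\pi)$ by a factor of less than $1.4$.

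For arbitrary tables, Eq. (1) has no converse: take incompatible tables and put $p=\pi$. Learning, however, fits the tables to $p$, and this is the setting of the experiments. To our knowledge, no lower bound was available in this setting. If a fitted network could have a large FC-limit and an exact model distribution, structure learning would reject perfect models.

We establish the following results.

1. Every fitted network satisfies $KL(p\|\pi)=\Omega(FC_{\lim}(p)^2)$, with a constant that depends only on the alphabet size. We also bound $FC(p\|\pi)$ from below (Section 3).
2. For binary variables, both bounds are optimal up to absolute constants. Among fitted networks with FC-limit at least $\varepsilon$, the worst ratio between the two sides of Eq. (1) is $\Theta(\max\{1/\varepsilon,\ n^3/\log n\})$ (Section 4).
3. Unbounded ratios already occur in simple networks. One example has three variables and is returned by the greedy learner. Another has at most two parents per node (Section 4).
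4. A vanishing FC-limit is necessary, as well as sufficient, for consistent learning. The KL bound also extends to inference with clamped variables (Section 5).

Section 2 fixes the setting, Section 6 discusses earlier work, and Section 7 summarizes the paper. All proofs appear in the Appendix.

## 2. Dependency Network

We largely follow the notation of Takabatake and Akaho (2026). The variables $X=\{X_i\}_{i=0}^{n-1}$ are finite and discrete, with $n\ge2$ and $|X_i|\ge2$. The number of joint states is $|X|$. Expectation under $p$ is written $\langle\cdot\rangle_p$, entropy $H$, and mutual information under $p$ is written $I$. Logarithms are natural unless a base is shown. We abbreviate

$$p_{[i]}(x)=p(x_i\mid x_{-i}),\qquad \lambda=1+\log\max_i|X_i|.$$

From here on, the constants in $O$, $\Omega$ and $\Theta$ are absolute.

### 2.1 Pseudo-Gibbs Sampling

Node $i$ has an *information source* $Y_i$, which is a function of $X_{-i}$, and a table $\theta_i(X_i\mid Y_i)$. We write $\theta_i(x)=\theta_i(x_i\mid Y_i(x_{-i}))$. Updating node $i$ maps a distribution $p$ to

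$$p\Pi_i(x)=p(x_{-i})\,\theta_i(x).$$

This is the m-projection of $p$ onto the manifold of distributions whose $i$-th full conditional is $\theta_i$.

Random scan updates node $i$ with probability $c_i>0$. Except in one auxiliary construction in the Appendix, we assume that this chain is irreducible and aperiodic. Its stationary distribution $\pi=\sum_i c_i\,\pi\Pi_i$ is then positive, and stationarity is equivalent to

$$\sum_i c_i\frac{\theta_i(x)}{\pi_{[i]}(x)}=1\qquad\text{for all }x.\tag{2}$$

The full conditional divergence and the FC-limit are

$$FC(p\|\pi)=\sum_i c_i\Bigl\langle\log\frac{p_{[i]}}{\pi_{[i]}}\Bigr\rangle_p,\qquad
FC_{\lim}(p)=\sum_i c_i\Bigl\langle\log\frac{p_{[i]}}{\theta_i}\Bigr\rangle_p .$$

The chain rule gives $FC(p\|\pi)\le KL(p\|\pi)$.

### 2.2 Fitted Networks

We call a network *fitted to $p$* if $\theta_i(X_i\mid y)=p(X_i\mid Y_i=y)$ whenever $p(Y_i=y)>0$. In that case,

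$$FC_{\lim}(p)=\sum_i c_i\,I(X_i;X_{-i}\mid Y_i).\tag{3}$$

For any choice of sources, parameter learning returns a network fitted to the empirical distribution $p^D$ (Takabatake and Akaho, 2026, Theorem 4). With fixed sources and unlimited data, it returns a network fitted to the true distribution $p^*$. Our results cover both targets.

## 3. Entropy Gain of Pseudo-Gibbs Sampling

Let $h_i(x)$ be the entropy of $\theta_i(\cdot\mid x_{-i})$. We define the *entropy gain* at $p$ as the average change of entropy under the m-projections:

$$G(p)=\sum_i c_iH(p\Pi_i)-H(p)=\sum_i c_i\bigl(\langle h_i\rangle_p-H(p(X_i\mid X_{-i}))\bigr).\tag{4}$$

Since $\pi$ is a mixture of its own projections, concavity of entropy gives

$$G(\pi)\le0.\tag{5}$$

For a fitted network, $\langle h_i\rangle_p=H(p(X_i\mid Y_i))$, and therefore

$$G(p)=FC_{\lim}(p).\tag{6}$$

Thus, $G$ separates $p$ from $\pi$ by at least the FC-limit. The two theorems of this section turn this separation into lower bounds on divergence.

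We state them in terms of $G$ because they then cover other regression methods. In general,

$$FC_{\lim}(p)-G(p)=\sum_i c_i\langle-\log\theta_i-h_i\rangle_p .$$

The right-hand side is the derivative at $\beta=1$ of the average log loss of the tables proportional to $\theta_i^\beta$. It vanishes for logistic regressions fitted to $p$ by maximum likelihood, and for any predictor whose temperature has been tuned to an interior optimum on $p$. Eq. (6) holds in these cases too.

### 3.1 Lower Bound in KL-Divergence

**Theorem 1.** *For every network and every distribution $p$,*

$$G(p)\le3\lambda\,\bigl\|\sqrt p-\sqrt\pi\bigr\|_2\le3\lambda\sqrt{KL(p\|\pi)}.$$

*In particular, a network fitted to $p$ satisfies $KL(p\|\pi)\ge FC_{\lim}(p)^2/(9\lambda^2)$.*

*Proof.* See Appendix.

The bound does not involve the number of variables, the mixing time, or the smallest table entry. It shows that a fitted network reproduces $p$ only if every source retains all the information about its variable.

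The scan matters here. Take two dependent variables, let $Y_0$ be constant, and let $Y_1=X_0$. Updating node 0 and then node 1 produces an exact sample from $p$, although the FC-limit is positive. The distribution at the end of a sequential sweep therefore obeys no such bound.

### 3.2 Lower Bound in Full Conditional Divergence

Theorem 1 does not reverse Eq. (1), because $FC$ can be far smaller than $KL$. The next theorem does.

**Theorem 2.** *For any network and any distribution $p$, suppose that $\delta=FC(p\|\pi)\in(0,1]$. Put*

$$R=\frac1{\min_i c_i},\qquad K=\frac{(R-1)^2}{R\log R-R+1},\qquad M=\log\frac{R|X|}{\delta}.$$

*Then*

$$G(p)\le2\lambda\sqrt\delta+2KM^2\delta.\tag{7}$$

*In particular, for binary variables, $c_i=1/n$, and a network fitted to $p$,*

$$FC_{\lim}(p)=O\Bigl(\sqrt\delta+\frac{n^3}{\log n}\,\delta\Bigr).\tag{8}$$

*Proof.* See Appendix.

If $\delta=0$, then $p=\pi$ and Eq. (5) applies. In Eq. (8), a factor $n^2$ comes from the squared range of the entropy. The remaining factor $n/\log n$ arises because Eq. (2) allows a table entry to be up to $n$ times the corresponding conditional of $\pi$. We show next that a single network can exploit both effects in full.

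## 4. Tightness of the FC-Limit

In this section, all variables are binary and $c_i=1/n$.

### 4.1 Three Variables

The first example consists of two nearly identical variables and a noisy copy of one of them. When the first two disagree, the third has often not been updated since the disagreement arose. We choose the target so that this delay supplies the dependence missing from the tables.

**Theorem 3.**

*(a) For every $n\ge3$ and $0<t\le1/2$, there are a positive distribution $p$ and a network fitted to $p$ such that*

$$FC_{\lim}(p)\ge t/250,\qquad FC(p\|\pi)\le KL(p\|\pi)\le4t^2 .$$

*(b) Let $N\ge50$ be a multiple of $10$. There is a dataset of $N$ samples of three variables on which the greedy split-and-merge learner with the MDL penalty (Takabatake and Akaho, 2026, Section 4) returns a network with*

$$\frac{FC_{\lim}(p^D)}{FC(p^D\|\pi)}\ge\frac N{6000}.$$

*Proof.* See Appendix.

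### 4.2 Two Parents per Node

In Theorem 3, a large ratio requires a small FC-limit. With many variables, the ratio can be large while the FC-limit stays bounded away from zero.

**Theorem 4.** *For every $n\ge4$, there are a distribution $p$ and a network fitted to $p$, in which every source reads at most two variables, such that*

$$FC_{\lim}(p)\ge1/512,\qquad FC(p\|\pi)\le3/n.$$

*Proof.* See Appendix.

Consequently, some dependence on $n$ in Theorem 2 is unavoidable even for ordinary parent sets.

### 4.3 Extremal Networks

**Theorem 5.** *There is an absolute constant $n_0$ with the following property. For every $n\ge n_0$ and $0<\varepsilon\le1/4800$, there are a positive distribution $p$ and a network fitted to $p$, with $|Y_i|\le3$ for all $i$, such that*

$$FC_{\lim}(p)\ge\varepsilon,\qquad FC(p\|\pi)=O(\varepsilon\log n/n^3).$$

*Proof.* See Appendix.

The idea of the construction is as follows. The sampler performs a simple random walk through $\Theta(n)$ layers of the hypercube and then returns to its starting point by a separate route. The walk drifts upward because each state has more upper neighbors than lower ones. Its tables equal $1/2$ on the edges between layers, whereas its stationary conditionals are biased.

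The target is the stationary distribution multiplied by a weight that vanishes on the return route. This weight changes only at $J=\Theta(n/\log n)$ special layers. An error-correcting code ensures that each state in a special layer has at most one lower neighbor, so only one of its $n$ conditionals is affected. Each layer has mass $O(1/n)$, and a typical relative change of the weight is $1/J$. The resulting divergence is of order

$$J\cdot\frac1n\cdot\frac1n\cdot\frac1{J^2}=\Theta\Bigl(\frac{\log n}{n^3}\Bigr).$$

Finally, we add a mirror image of the construction, which makes the tables fitted to the target.

Combining the bounds and the examples gives our main result.

**Theorem 6.** *Let $n\ge3$ and $0<\varepsilon\le1/4800$. Take infima over all positive distributions $p$ on $n$ binary variables and all networks fitted to $p$ with $FC_{\lim}(p)\ge\varepsilon$. Then*

$$\inf KL(p\|\pi)=\Theta(\varepsilon^2),\qquad
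\inf FC(p\|\pi)=\Theta\Bigl(\min\Bigl\{\varepsilon^2,\ \frac{\varepsilon\log n}{n^3}\Bigr\}\Bigr).$$

*Proof.* See Appendix.

## 5. Learning and Inference

### 5.1 Learning

Takabatake and Akaho (2026, Theorems 5 and 6) obtain consistency by showing that the FC-limit tends to zero. This condition cannot be weakened, however the sources are chosen. Minimizing the FC-limit also gives a guarantee relative to the best available structure.

**Corollary 7.**

*(a) Suppose that $p^D(N)\to p^*$, where $p^*$ is positive. Let $\pi(N)$ be the model distribution of a network fitted to $p^D(N)$, with fixed $c_i$. Then $\pi(N)\to p^*$ if and only if $FC_{\lim}(p^D(N))\to0$.*

*(b) In a finite class of networks fitted to $p$, let $\hat\pi$ be the model distribution of a network with the smallest FC-limit. Then every model distribution $\pi$ in the class satisfies*

$$FC(p\|\hat\pi)\le3\lambda\sqrt{KL(p\|\pi)}.$$

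*Proof.* See Appendix.

### 5.2 Inference with Clamped Variables

Clamp a proper subset $X_C$ of the variables to $x_C$, and scan the remaining nodes $\bar C$ uniformly at random. Let $\pi'(X_{\bar C}\mid x_C)$ be the stationary distribution. We assume that this chain is irreducible and aperiodic whenever $p(x_C)>0$. The tables need not be fitted to any individual conditional of $p$, but the lower bound survives on average.

**Corollary 8.** *For a network fitted to $p$,*

$$\sum_{x_C}p(x_C)\,KL\bigl(p(X_{\bar C}\mid x_C)\,\big\|\,\pi'(X_{\bar C}\mid x_C)\bigr)\ge\frac1{9\lambda^2}\Bigl(\frac1{|\bar C|}\sum_{i\in\bar C}I(X_i;X_{-i}\mid Y_i)\Bigr)^2 .$$

*Proof.* See Appendix.

## 6. Related Work

Learning through full conditionals originates in the pseudo-likelihood of Besag (1975). Heckerman et al. (2000) introduced dependency networks and bounded their error by perturbation theory. Takabatake and Akaho (2021, 2026) and Kuo and Wang (2019) describe the updates as information projections. Eq. (1), the learning algorithm, and the experiments that prompted our question are due to Takabatake and Akaho.

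Lin et al. (2026, Theorem 3.2) give upper bounds on the stationary error of approximate Gibbs updates under a factorization assumption on the target. Eq. (5) is the convexity step of their proof with a uniform reference measure. Schlesinger et al. (2026) train conditionals for the likelihood of the stationary distribution instead of fitting them separately. Theorem 1 quantifies a limitation of separate fitting.

For Markov networks, missing edges force a KL-divergence of at least a conditional mutual information; see Jog and Loh (2015) for the Gaussian case. That argument uses the conditional independences of the model, which the stationary distribution of a dependency network need not have. By Theorem 6, the linear bound fails here and is replaced by a quadratic one.

Several of our tools are borrowed. Braverman et al. (2020) compare the entropy of a predictor with its log loss, and relate their equality to temperature tuning, for autoregressive models. The Lipschitz estimate for conditional entropy in the proof of Theorem 1 is a classical counterpart of a bound of Liu et al. (2023); we include a short proof. Spreading the change of a test function over disjoint cuts is the idea behind the Nash-Williams inequality (Lyons and Peres, 2016). The code is the greedy code of Gilbert (1952).

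## 7. Conclusion

When the tables are fitted to the target, their m-projections raise its entropy by exactly the FC-limit on average. They cannot raise the entropy of the stationary distribution on average. This difference yields a converse to Eq. (1), and explicit networks show that the converse is optimal for binary variables.

The close agreement observed by Takabatake and Akaho is therefore a property of their examples. In the worst case, a binary network with FC-limit $\varepsilon$ has full conditional divergence of order $\min\{\varepsilon^2,\varepsilon\log n/n^3\}$.

The sources in Theorems 4 and 5 are designed by hand, and those in Theorem 5 read many variables. For a bounded number of parents and a constant FC-limit, our results place the worst ratio between $\Omega(n)$ and $O(n^3/\log n)$. Its exact order remains open.

## Appendix

### Elementary Inequalities

For $s\ge0$ and $t>0$, let

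$$\kappa(s,t)=s\log\frac st-s+t=(s-t)^2\int_0^1\frac{1-v}{t+v(s-t)}\,dv,$$

and put $\kappa(0,0)=0$. Then $KL(p\|q)=\sum_x\kappa(p(x),q(x))$. For fixed $s$, the value $\kappa(s,t)$ increases as $t$ moves away from $s$. The inequalities $2(1-u^{-1/2})\le\log u\le u-1$ give

$$(\sqrt s-\sqrt t)^2\le\kappa(s,t)\le(s-t)^2/t.\tag{9}$$

The integral above is at least $1/(2\max\{s,t\})$. It decreases in $s$, equals $1/(2t)$ at $s=t$, and equals $1/(Kt)$ at $s=Rt$, with $R$ and $K$ as in Theorem 2. Hence $K\ge2$, and

$$(s-t)^2\le2\max\{s,t\}\,\kappa(s,t),\qquad (s-t)^2\le Kt\,\kappa(s,t)\ \text{ if }s\le Rt.\tag{10}$$

The function $\log^2$ is concave on $[e,\infty)$. Thus, every distribution $\nu$ on $X_i$ satisfies

$$\langle\log^2\nu\rangle_\nu\le\langle\log^2(e/\nu)\rangle_\nu\le\log^2(e|X_i|)\le\lambda^2.\tag{11}$$

We write $\mathrm{kl}(s,t)$ for the KL-divergence between Bernoulli distributions with means $s$ and $t$. By Pinsker's inequality and Eq. (9),

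$$2(s-t)^2\le\mathrm{kl}(s,t)\le\frac{(s-t)^2}{t(1-t)}.\tag{12}$$

In particular, two uniform signs with correlation $s$ have mutual information $\mathrm{kl}(\frac{1+s}2,\frac12)\ge s^2/2$.

### Proof of Theorem 1

Put $d=\|\sqrt p-\sqrt\pi\|_2$. By Eq. (9), $d^2\le KL(p\|\pi)$. By the Cauchy–Schwarz inequality, $\frac12\sum_x|p(x)-\pi(x)|\le d$. Since $0\le h_i\le\lambda$,

$$|\langle h_i\rangle_p-\langle h_i\rangle_\pi|\le\lambda d.$$

For a positive vector $u$ indexed by $X$, define

$$\nu_u(x)=\frac{u(x)^2}{\sum_{x_i'}u(x_i',x_{-i})^2},\qquad F_i(u)=-\sum_xu(x)^2\log\nu_u(x).$$

The function $F_i$ extends continuously to nonnegative vectors, and $F_i(\sqrt p)=H(p(X_i\mid X_{-i}))$. Differentiation gives $\partial F_i/\partial u(x)=-2u(x)\log\nu_u(x)$. Applying Eq. (11) for each $x_{-i}$, we obtain $\|\nabla F_i(u)\|_2\le2\lambda\|u\|_2$.

The segment from $\sqrt\pi$ to $\sqrt p$ lies in the unit ball, and its points are positive except possibly the last. Hence $|F_i(\sqrt p)-F_i(\sqrt\pi)|\le2\lambda d$. Eqs. (4) and (5) now give

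$$G(p)\le G(p)-G(\pi)\le3\lambda d.$$

The statement for fitted networks follows from Eq. (6). ∎

### Proof of Theorem 2

Define

$$q_i(x)=p(x_{-i})\theta_i(x),\qquad\rho_i(x)=p(x_{-i})\pi_{[i]}(x).$$

Eq. (2) implies $q_i\le R\rho_i$. Put

$$\gamma=\frac{\delta}{R|X|},\qquad\tilde p=\max\{p,\gamma\},\qquad\varphi=-\log\tilde p,$$

so that $0\le\varphi\le M$. For a family of functions $f=(f_i)$, write

$$\mathsf S[f]=\sum_ic_i\sum_{x:\,p(x_{-i})>0}f_i(x).$$

At the omitted states, $p=q_i=\rho_i=0$, and at the others, $\rho_i>0$. In particular, $\mathsf S[\kappa(p,\rho)]=\delta$. Let $\mathcal D=\mathsf S[\kappa(q,\tilde p)]$, which is finite.

**Step 1: the entropy gain.** Since $p\le\tilde p\le p+\gamma$,

$$
\begin{aligned}
\mathsf S[\varphi(q-p)]
&=\mathsf S\Bigl[q\log\frac q{\tilde p}\Bigr]+\mathsf S[-q\log q+p\log\tilde p]\\
&\ge(\mathcal D-\gamma|X|)+G(p)\\
&\ge\mathcal D+G(p)-\delta.
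\end{aligned}\tag{13}
$$

**Step 2: stationarity.** Multiplying Eq. (2) by $\varphi(x)p(x)$ and summing over $x$ gives $\mathsf S[\varphi qp/\rho]=\mathsf S[\varphi p]$. Therefore,

$$\mathsf S[\varphi(q-p)]=\mathsf S[\varphi(\rho-p)]+\mathsf S[\varphi T],\qquad T=\frac{(q-\rho)(\rho-p)}{\rho}.\tag{14}$$

**Step 3: the first term of Eq. (14).** Let $\psi_i(x)=\varphi(x)+\log\max\{p(x_{-i}),\gamma\}$. Then $0\le\psi_i\le M$, and $\psi_i\le-\log p_{[i]}$ wherever $p>0$. By Eq. (11), $\mathsf S[p\psi^2]\le\lambda^2$.

Since $\rho_i-p$ sums to zero over $x_i$, we may replace $\varphi$ by $\psi$. Eq. (9) and the Cauchy–Schwarz inequality then give

$$
\begin{aligned}
\mathsf S[\varphi(\rho-p)]
&=\mathsf S\bigl[\psi(\sqrt\rho-\sqrt p)^2\bigr]+2\,\mathsf S\bigl[\psi\sqrt p\,(\sqrt\rho-\sqrt p)\bigr]\\
&\le M\delta+2\lambda\sqrt\delta.
\end{aligned}\tag{15}
$$

**Step 4: the second term of Eq. (14).** We claim that, pointwise,

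$$\varphi T\le\kappa(q,\tilde p)+\tfrac12KM^2\kappa(p,\rho)+MR\gamma.\tag{16}$$

This is clear when $T\le0$. Otherwise, $\rho$ lies strictly between $p$ and $q$, and there are three cases.

- Suppose that $q<\rho<p$. Then $T=(1-q/\rho)(p-\rho)\le(p-q)(p-\rho)/p$. Since $q<p\le\tilde p$, Eq. (10) gives
$$T^2\le4\kappa(q,p)\kappa(p,\rho)\le2K\kappa(q,\tilde p)\kappa(p,\rho).$$
- Suppose that $p<\rho<q$ and $\rho\ge\gamma$. Then $\tilde p\le\rho<q\le R\rho$, and Eq. (10) gives
$$T^2=\frac{(q-\rho)^2}\rho\cdot\frac{(\rho-p)^2}\rho\le2K\kappa(q,\rho)\kappa(p,\rho)\le2K\kappa(q,\tilde p)\kappa(p,\rho).$$
- Suppose that $p<\rho<q$ and $\rho<\gamma$. Then $T\le q\le R\gamma$.

In each case, $\varphi T\le MT$. Eq. (16) follows from the arithmetic–geometric mean inequality in the first two cases, and directly in the third. Summing it yields

$$\mathsf S[\varphi T]\le\mathcal D+\tfrac12KM^2\delta+M\delta.\tag{17}$$

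**Step 5: conclusion.** When we combine Eqs. (13)–(15) and (17), the term $\mathcal D$ cancels, leaving

$$G(p)\le2\lambda\sqrt\delta+\bigl(\tfrac12KM^2+2M+1\bigr)\delta.$$

Since $K\ge2$ and $M\ge\log8>2$, this proves Eq. (7).

For binary variables and $c_i=1/n$, we have $K=O(n/\log n)$. If $\delta\ge2^{-n}$, then $M=O(n)$. Otherwise, both $n$ and $M$ are $O(\log(1/\delta))$, so $KM^2\delta=O(\delta\log^3(1/\delta))=O(\sqrt\delta)$. Together with Eq. (6), this proves Eq. (8). ∎

### Proof of Theorem 3

In this proof and the next, variables take the values $\pm1$. Let $\bar\theta_i(x)$ be the mean of $\theta_i(\cdot\mid x_{-i})$. For any set $V$ of nodes, stationarity gives

$$|V|\,\Bigl\langle\prod_{i\in V}X_i\Bigr\rangle_\pi=\sum_{i\in V}\Bigl\langle\bar\theta_i\prod_{j\in V\setminus\{i\}}X_j\Bigr\rangle_\pi.\tag{18}$$

**Three variables.** Put $A=X_0X_1$ and $B=X_0X_2$. Under $p$, let $X_0$ be uniform and independent of $(A,B)$, with

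$$p(A=-1)=t,\qquad p(B=1\mid A=1)=\tfrac45,\qquad p(B=1\mid A=-1)=\tfrac35.$$

The correlations under $p$ are

$$\alpha=\langle X_0X_1\rangle_p=1-2t,\qquad\beta=\langle X_0X_2\rangle_p=\frac{3-2t}5,\qquad\langle X_1X_2\rangle_p=\frac{3-4t}5.\tag{19}$$

Take $Y_0=X_1$ and $Y_1=Y_2=X_0$. The fitted tables have means $\alpha X_1$, $\alpha X_0$ and $\beta X_0$.

The chain is invariant under a global sign change, so $X_0$ is uniform and independent of $(A,B)$ under $\pi$ as well. Put $u=\langle B\rangle_\pi$ and $v=\langle AB\rangle_\pi$. Eq. (18) gives

$$\langle A\rangle_\pi=\alpha,\qquad2u=\alpha v+\beta,\qquad2v=\alpha u+\alpha\beta.$$

Hence $\pi(A=-1)=t$, and the conditional means of $B$ given $A=-1$ and $A=1$ are, respectively,

$$\frac{u-v}{2t}=\frac\beta{3-2t}=\frac15,\qquad\frac{u+v}{2(1-t)}=\frac\beta{1+2t}.$$

The first agrees with $p$. Thus, $\pi$ differs from $p$ only in

$$\pi(B=1\mid A=1)=\frac45-\frac{4t}{5(1+2t)}\in\Bigl[\frac35,\frac45\Bigr].$$

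Eq. (12) gives $KL(p\|\pi)\le(4t/5)^2/(4/25)=4t^2$. On the other hand, node 2 alone gives

$$FC_{\lim}(p)\ge\tfrac13I(A;B)\ge\tfrac t3\,\mathrm{kl}\bigl(\tfrac35,\tfrac{4-t}5\bigr)\ge\frac{2t(1-t)^2}{75}\ge\frac t{150}.$$

**Any number of variables.** Form three disjoint blocks of $\lfloor n/3\rfloor$ variables, and let $\sigma_j(x)$ be the product of the variables in block $j$. Define

$$p^{(n)}(x)=2^{3-n}p(\sigma(x)),\qquad\pi^{(n)}(x)=2^{3-n}\pi(\sigma(x)).$$

Give a node $i$ in block $j$ the source $(Y_j(\sigma),\sigma_jx_i)$. Its second component is the product of the other variables in the block, which is either constant or independent of $\sigma$. The fitted table is therefore $\theta_j(\sigma(x))$. Give the leftover nodes constant sources, so that their tables are uniform.

The distribution $\pi^{(n)}$ satisfies Eq. (2) and is therefore stationary. The KL-divergence is unchanged, and the FC-limit is multiplied by $3\lfloor n/3\rfloor/n\ge3/5$. This proves (a).

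**The greedy learner.** Take $t=10/N\le1/5$ in the three-variable example. Every $Np(x)$ is an integer, so $p$ is the empirical distribution of $N$ samples.

At each node, the learner starts from a constant source. It repeatedly applies the best split or merge as long as this lowers the cost. After multiplication by $N$, the cost is the negative conditional log-likelihood plus $\frac12\log N$ per leaf.

The best first split uses the variable with the largest correlation. By Eq. (19), it produces exactly the sources above. The selected correlations exceed $1/2$, so each split gains at least $N/8>\frac12\log N$ in log-likelihood. The split is accepted, and merging the two leaves again would raise the cost.

Each leaf now has the form $\{X_j=x_j\}$ with $j\in\{0,1\}$. It contains $N/2$ samples, five of which have $A=-1$. Splitting it by the remaining variable gains $\frac N2I(A;X_2\mid X_j=x_j)$. Mutual information is at most the average divergence of the conditional laws from any fixed law. Taking that law to be $p(X_2\mid A=1,x_j)$ bounds the gain by

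$$5\max\bigl\{\mathrm{kl}(\tfrac35,\tfrac45),\ \mathrm{kl}(\tfrac25,\tfrac45)\bigr\}=\log\tfrac{27}4<\tfrac12\log50.$$

The learner therefore stops. The ratio is at least $(t/150)/(4t^2)=N/6000$, which proves (b). ∎

### Proof of Theorem 4

Give nodes 0 and 1 constant sources and uniform tables. For $i\ge2$, let $Y_i=(X_0,X_1)$ and $\bar\theta_i=f$, where $f=(X_0+X_1)/2$. Every state has positive holding probability. When $X_0\ne X_1$, the other variables can move to any values. Hence the chain is irreducible and aperiodic. Under $\pi$, the pair $(X_0,X_1)$ is uniform.

Let $p(x)=\pi(x)$ when $x_0\ne x_1$. Put mass $1/4$ on each of the two constant states, and mass zero elsewhere. The chain is invariant under exchanging nodes 0 and 1, and under a global sign change. Thus, each $X_i$ with $i\ge2$ is uniform given either unequal value of $(X_0,X_1)$. It follows that the network is fitted to $p$.

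For distinct $i,j\ge2$, Eq. (18) and the identity $X_0X_1f=f$ give, in turn,

$$\langle fX_i\rangle_\pi=\tfrac14,\qquad\langle X_iX_j\rangle_\pi=\tfrac14,\qquad\langle X_0X_1X_iX_j\rangle_\pi=\tfrac18.$$

So $X_i$ and $X_j$ have correlation $1/8$ given either unequal value of $(X_0,X_1)$. By Eqs. (3) and (12),

$$FC_{\lim}(p)\ge\frac{n-2}n\cdot\frac12\cdot\frac1{128}\ge\frac1{512}.$$

At a constant state, Eq. (2) and symmetry give

$$\frac{n-2}{\pi_{[2]}}+\frac1{\pi_{[0]}}=n.$$

Both conditionals are at most one, so $\pi_{[2]}\ge(n-2)/(n-1)$ and $\pi_{[0]}\ge1/2$ at that state.

For $i\ge2$, we have $p_{[i]}=\pi_{[i]}$ whenever $x_0\ne x_1$. Such a node therefore contributes at most $1/(2(n-2))$ to $n\,FC(p\|\pi)$. A node $i\in\{0,1\}$ contributes at most

$$\langle-\log\pi_{[i]}\rangle_p\le H(\pi(X_i\mid X_{-i}))+\tfrac12\log2\le\tfrac32\log2.$$

Hence $n\,FC(p\|\pi)\le\frac12+3\log2<3$. ∎

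### Proof of Theorem 5

Variables now take values in $\{0,1\}$. We write $|x|$ for the Hamming weight of a vector and $\bar x$ for its bitwise complement. We first construct a degenerate network and then approximate it by positive ones.

A pair $(i,x_{-i})$ is an edge of the hypercube. A *partial orientation* directs some of the edges. It defines tables that choose the head of each directed edge, and choose uniformly on each undirected edge. The resulting chain may be reducible.

Let $\mu$ be a nonnegative measure whose support contains that of $p$. The defining formula for $FC$ still applies. It gives $FC(p\|\mu)=\frac1n\sum_e\Phi(e)$, where the sum runs over the edges and

$$\Phi(\{x,y\})=\inf_{s>0}\bigl[\kappa(p(x),s\mu(x))+\kappa(p(y),s\mu(y))\bigr].\tag{20}$$

Indeed, if the edge has positive mass under $p$, the minimizer is $s=(p(x)+p(y))/(\mu(x)+\mu(y))$.

**Lemma 9.** *Let a partial orientation and a distribution $p$ both be invariant under complementation. Let $\mu$ be a stationary measure of the associated chain whose support contains that of $p$. Suppose that:*

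1. *no directed edge has its tail in the support of $p$;*
2. *the states $\mathbf 0$ and $\mathbf 1$ have positive mass under $p$, and all their edges are directed toward them.*

*Take the sources $Y_i=\theta_i(1\mid X_{-i})\in\{0,\frac12,1\}$. Let $\theta^\eta$ be the tables fitted to $p^\eta=(1-\eta)p+\eta2^{-n}$, and let $\pi^\eta$ be their stationary distribution. As $\eta\downarrow0$, the FC-limit of this network at $p^\eta$ tends to $FC_{\lim}(p)$, and $FC(p^\eta\|\pi^\eta)\to FC(p\|\mu)$.*

*Proof.* Complementation preserves the leaf $\{Y_i=\frac12\}$ and flips $X_i$, so $\theta_i^\eta$ is uniform on this leaf. The other two leaves have positive mass under $p$ by condition 2. On them, $X_i=Y_i$ almost surely under $p$ by condition 1. Thus $\theta^\eta\to\theta$.

Both $p^\eta_{[i]}$ and $\theta_i^\eta$ are at least $\eta2^{-n}$, and Eq. (2) gives $\pi^\eta_{[i]}\ge\eta2^{-n}/n$. Since $\eta\log\eta\to0$, states outside the support of $p$ contribute $o(1)$ to both quantities. On the support of $p$, we have $\theta_i>0$, which proves the first limit. For the second, it remains to show that $\pi^\eta_{[i]}(x)\to\mu_{[i]}(x)$ whenever $p(x)>0$.

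Such an $x$ lies in a closed communicating class $\mathcal C$ of the limiting chain. Every edge between $\mathcal C$ and its complement is directed into $\mathcal C$. The outside neighbors of $\mathcal C$ are therefore transient and have zero mass under $\mu$.

Normalize $\pi^\eta$ so that $\mathcal C$ has mass one. The stationary flow out of $\mathcal C$ is $o(1)$, and hence so is the flow into it. Each outside neighbor enters $\mathcal C$ with probability at least $1/n-o(1)$, so its normalized mass is $o(1)$. Every limit point of the normalized restriction to $\mathcal C$ is then stationary for the limiting chain on $\mathcal C$, and so equals $\mu/\mu(\mathcal C)$ there. The conditionals at $x$ converge as required. ∎

The next lemma supplies the layers.

**Lemma 10.** *For all sufficiently large $n$, there are integers $\ell=\Theta(\log n)$ and $J$, with $\ell\ge3$ and $L=2J\ell\ge n/100$, and sets*

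$$S_k\subseteq\{z\in\{0,1\}^{n-6}:|z|=k\},\qquad0\le k\le L,$$

*with $S_0=\{0\}$ and the following properties.*

1. *For $k<L$, each point of $S_k$ has at least $2L$ neighbors in $S_{k+1}$.*
2. *For $k\ge1$, each point of $S_k$ has at most $L$ neighbors in $S_{k-1}$.*
3. *For $k\equiv1\pmod\ell$, each point of $S_k$ has at most one neighbor in $S_{k-1}$.*

*Proof.* Put

$$r=\lceil\log_2n\rceil,\quad b=\Bigl\lfloor\frac{n-6}{20r}\Bigr\rfloor,\quad\ell=9r+2,\quad J=\Bigl\lfloor\frac{rb}{6\ell}\Bigr\rfloor.$$

Then $rb\ge3L$ and $L/n\to1/60$. Choose disjoint sets $A$ and $B$ of $10rb$ coordinates each, and divide $A$ into $10r$ blocks of size $b$.

The binary entropy of $0.3$ is below $0.9$ bit, so a Hamming ball of radius $3r$ in $\mathbb F_2^{10r}$ has at most $2^{9r}$ points. Greedy selection starting from $0$ therefore gives at least $2^r\ge n$ words at pairwise distances greater than $3r$. Assign distinct nonzero words $v_i$ from this code to the coordinates $i\in B$.

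Define a linear map $\Lambda:\mathbb F_2^{n-6}\to\mathbb F_2^{10r}$ on the unit vectors by

$$\Lambda e_i=\begin{cases}e_j&\text{if $i$ is in the $j$-th block of $A$},\\v_i&\text{if }i\in B,\\0&\text{otherwise}.\end{cases}$$

Let

$$T_1=\{w:|w|\ge r+2\},\qquad T_j=\{w:|w|\le10r+2-j\}\quad(2\le j\le\ell),$$

and extend this sequence with period $\ell$. Thus, $T_2$ is the whole space and $T_0=T_\ell$ is the ball of radius $r$. Set

$$S_k=\{z:|z|=k,\ \Lambda z\in T_k\}.$$

For property 1, let $z\in S_k$. We find at least $rb$ coordinates $i$ with $\Lambda z+\Lambda e_i\in T_{k+1}$.

- If $k\equiv0\pmod\ell$, every $i\in B$ works, because $|\Lambda z+v_i|\ge2r+1\ge r+2$.
- If $k\equiv1\pmod\ell$, every coordinate works.
- Otherwise, $T_{k+1}$ is a ball of some radius $s\ge r$, and $|\Lambda z|\le s+1$. If $|\Lambda z|<s$, every $i\in A$ works. If $|\Lambda z|\ge s$, we use the blocks $j$ with $(\Lambda z)_j=1$, of which there are at least $r$.

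At least $rb-k\ge2L$ of these coordinates have $z_i=0$, which proves property 1.

Property 2 holds because $|z|\le L$.

For property 3, suppose that $|\Lambda z|\ge r+2$ and $|\Lambda z+\Lambda e_i|\le r$. Then $i\in B$, and $v_i$ is within distance $r$ of $\Lambda z$. At most one codeword has this property. ∎

We now prove the theorem.

**Step 1: the orientation.** Write a state as $(z,f,g)$, with $z\in\{0,1\}^{n-6}$, a two-bit flag $f$, and a four-bit label $g$. Let $W$ consist of the states with label $0011$ whose pair $(z,f)$ belongs to

$$\Bigl(\bigcup_kS_k\times\{00\}\Bigr)\ \cup\ \bigl(S_L\times\{10\}\bigr)\ \cup\ \bigl(\{0,1\}^{n-6}\times\{11\}\bigr)\ \cup\ \{(0,01)\}.$$

Within $W$, we omit the label and identify $S_k$ with $S_k\times\{00\}$. The following list covers all edges inside $W$.

- Edges between $S_k$ and $S_{k+1}$ are undirected for $k\le L-2$, and directed toward $S_L$ for $k=L-1$.
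- For $z\in S_L$, we direct $(z,00)\to(z,10)\to(z,11)$.
- Edges between states with flag $11$ are directed toward smaller $|z|$.
- We direct $(0,11)\to(0,01)\to(0,00)$.

Give $\bar W=\{\bar x:x\in W\}$ the mirrored orientation. The labels of $W$, $\bar W$, $\{\mathbf0\}$ and $\{\mathbf1\}$ are at pairwise distances at least two, so no edge joins two of these sets. Direct every edge with exactly one endpoint in their union toward that endpoint. Leave all other edges undirected.

The set $W$ is closed. By property 1, every state of $W$ leads to $(0,01)$. Hence $W$ carries a stationary measure $\mu_0$, which we scale so that $\mu_0(0,01)=1/2$. Let $\mu$ be the sum of $\mu_0$, its mirror image, and unit masses at $\mathbf0$ and $\mathbf1$. This measure is stationary.

**Step 2: the mass of each layer.** For $x\in S_k$, let $d^+(x)$ and $d^-(x)$ count its neighbors in $S_{k+1}$ and $S_{k-1}$. Put

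$$U_k=\sum_{x\in S_k}\mu(x)d^+(x),\qquad D_k=\sum_{x\in S_k}\mu(x)d^-(x).$$

The return edge $(0,01)\to(0,00)$ carries flow $1/(2n)$. Equating the flows into and out of $S_0\cup\dots\cup S_k$ gives

$$U_k=D_{k+1}+1\quad(0\le k\le L-2),\qquad U_{L-1}=\tfrac12.$$

Properties 1 and 2 give $D_k\le L\mu(S_k)\le U_k/2$ for $k<L$. Backward induction now shows that $U_k\le2$. Since also $U_k\le n\mu(S_k)$, we obtain, for $0\le k\le L-2$,

$$U_k-D_{k+1}=1,\qquad U_k+D_{k+1}\le3,\qquad\frac1n\le\mu(S_k)\le\frac1L.\tag{21}$$

**Step 3: the target.** For $0\le j\le2J$, let $w_j=\min\{j,2J-j\}^2$, and put $\Sigma=\sum_jw_j\ge2J^3/3$. Define a distribution $p_0$, supported on the layers, by

$$p_0(x)=\frac{w_{\lceil k/\ell\rceil}\,\mu(x)}Z\qquad(x\in S_k),$$

where $Z$ is the normalizing constant. Its support lies in layers $1,\dots,L-\ell$, so it contains no tail of a directed edge. By Eq. (21),

$$\ell\Sigma/n\le Z\le\ell\Sigma/L.\tag{22}$$

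**Step 4: the FC-limit.** Fix $1\le j\le2J-1$. There are $\ell-1$ values of $k$ with $\lceil k/\ell\rceil=\lceil(k+1)/\ell\rceil=j$. For each of them, the edges between $S_k$ and $S_{k+1}$ are undirected. By Eq. (12), the Cauchy–Schwarz inequality, and Eq. (21), these edges contribute to $n\,FC_{\lim}(p_0)$ at least

$$\sum_{\{x,y\}}\frac{(p_0(x)-p_0(y))^2}{2(p_0(x)+p_0(y))}\ge\frac{w_j}Z\cdot\frac{(U_k-D_{k+1})^2}{2(U_k+D_{k+1})}\ge\frac{w_j}{6Z},$$

where edges of zero mass are omitted. Every other edge contributes a nonnegative amount. By Eq. (22),

$$FC_{\lim}(p_0)\ge\frac{(\ell-1)\Sigma}{6nZ}\ge\frac L{12n}\ge\frac1{1200}.\tag{23}$$

**Step 5: the full conditional divergence.** We use Eq. (20) with $p_0$. An edge has $\Phi=0$ when $p_0$ is a multiple of $\mu$ on its two endpoints. This includes every edge with an endpoint of zero mass under $\mu$. The only remaining edges join a state $x\in S_{j\ell}$ to a state $y\in S_{j\ell+1}$, with $0\le j\le2J-1$.

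Let $j\ge1$. The weights $w_j$ and $w_{j+1}$ are squares of consecutive integers, and $w_j\ge1$. Choosing $s=w_j/Z$ in Eq. (20) and applying Eq. (9) gives

$$\Phi(\{x,y\})\le\frac{\mu(y)}Z\cdot\frac{(w_{j+1}-w_j)^2}{w_j}\le\frac{9\mu(y)}Z.$$

By property 3, each $y$ belongs to at most one such edge. By Eq. (21), the sum for this $j$ is at most $9/(LZ)$.

For $j=0$, the state $x$ is the single point of $S_0$, and $\log(1+u)\le\sqrt u$ gives

$$\Phi(\{x,y\})=\frac{\mu(y)}Z\log\Bigl(1+\frac{\mu(x)}{\mu(y)}\Bigr)\le\frac{\sqrt{\mu(x)\mu(y)}}Z.$$

By the Cauchy–Schwarz inequality, the sum over $y$ is at most $\sqrt{U_0\,\mu(S_1)}/Z\le\sqrt{2/L}/Z$.

For large $n$, we have $\sqrt{2/L}\le1/\ell$. Since $L=2J\ell$, Eq. (22) yields

$$FC(p_0\|\mu)\le\frac{18J/L+\sqrt{2/L}}{nZ}\le\frac{10}{\ell^2\Sigma}\le\frac{120\,\ell}{L^3}=O\Bigl(\frac{\log n}{n^3}\Bigr).\tag{24}$$

**Step 6: fitting the tables.** Let $\tau=2400\varepsilon\le1/2$. Let $p$ be the mixture that gives weight $\tau/2$ to each of $p_0$ and its mirror image, and weight $(1-\tau)/2$ to each of $\mathbf0$ and $\mathbf1$. No edge meets two of the four supports, and the edges at $\mathbf0$ and $\mathbf1$ contribute nothing to either divergence. Eqs. (23) and (24) therefore give

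$$FC_{\lim}(p)=\tau\,FC_{\lim}(p_0)\ge2\varepsilon,\qquad FC(p\|\mu)=\tau\,FC(p_0\|\mu)=O(\varepsilon\log n/n^3).$$

All hypotheses of Lemma 9 hold. For sufficiently small $\eta>0$, the positive distribution $p^\eta$ and its fitted network have the required properties. ∎

### Proof of Theorem 6

The lower bound for $KL$ is Theorem 1. Put $\delta=FC(p\|\pi)$. Theorem 1 shows that $p\ne\pi$, so $\delta>0$. If $\delta>1$, the lower bound for $FC$ is trivial. Otherwise, one of the two terms in Eq. (8) is $\Omega(\varepsilon)$. Hence $\delta=\Omega(\varepsilon^2)$ or $\delta=\Omega(\varepsilon\log n/n^3)$.

Theorem 3(a) with $t=250\varepsilon$ shows that both infima are $O(\varepsilon^2)$. For $n\ge n_0$, Theorem 5 shows that the second infimum is also $O(\varepsilon\log n/n^3)$. For $3\le n<n_0$, this bound follows from $\varepsilon^2\le\varepsilon$. ∎

### Proof of Corollary 7

(a) If $\pi(N)\to p^*$, then $\|\sqrt{p^D(N)}-\sqrt{\pi(N)}\|_2\to0$. By Theorem 1 and Eq. (6), the FC-limit tends to zero.

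Conversely, suppose that the FC-limit tends to zero. Since $p^*$ is positive, every table converges to the corresponding full conditional of $p^*$. Every limit point of $\pi(N)$ is then stationary for the Gibbs sampler of $p^*$, and so equals $p^*$.

(b) By Eq. (1), $FC(p\|\hat\pi)$ is at most the smallest FC-limit in the class. This is at most the FC-limit of the network with model distribution $\pi$, to which Theorem 1 applies. ∎

### Proof of Corollary 8

Let $G_{x_C}$ be the entropy gain of the clamped network at $p(X_{\bar C}\mid x_C)$. By Eq. (4) and the fact that the original network is fitted,

$$\sum_{x_C}p(x_C)\,G_{x_C}=\frac1{|\bar C|}\sum_{i\in\bar C}\bigl(\langle h_i\rangle_p-H(p(X_i\mid X_{-i}))\bigr)=\frac1{|\bar C|}\sum_{i\in\bar C}I(X_i;X_{-i}\mid Y_i).$$

Apply Theorem 1, whose proof also covers a single node, to each clamped network. Averaging over $x_C$ and using the concavity of the square root proves the claim. ∎

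## References

J. Besag. Statistical analysis of non-lattice data. *The Statistician*, 24(3):179–195, 1975.

M. Braverman, X. Chen, S. Kakade, K. Narasimhan, C. Zhang, and Y. Zhang. Calibration, entropy rates, and memory in language models. In *International Conference on Machine Learning*, 2020.

E. N. Gilbert. A comparison of signalling alphabets. *Bell System Technical Journal*, 31(3):504–522, 1952.

D. Heckerman, D. M. Chickering, C. Meek, R. Rounthwaite, and C. Kadie. Dependency networks for inference, collaborative filtering, and data visualization. *Journal of Machine Learning Research*, 1:49–75, 2000.

V. Jog and P.-L. Loh. On model misspecification and KL separation for Gaussian graphical models. arXiv:1501.02320, 2015.

K.-L. Kuo and Y. J. Wang. Pseudo-Gibbs sampler for discrete conditional distributions. *Annals of the Institute of Statistical Mathematics*, 71:93–105, 2019.

N. Lin, A. Smith, and Y. Q. Zhao. Second-order perturbation bounds for Gibbs samplers under strong spatial mixing. arXiv:2609.13495, 2026.

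M. L. Liu, F. Kanitschar, A. Arqand, and E. Y.-Z. Tan. Lipschitz continuity of quantum-classical conditional entropies with respect to angular distance and related properties. *Physical Review A*, 107, 2023.

R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

D. Schlesinger, B. Flach, and A. Shekhovtsov. Deep multivariate models with parametric conditionals. arXiv:2602.01953, 2026.

K. Takabatake and S. Akaho. Reconsidering dependency networks from an information geometry perspective. arXiv:2107.00871, 2021.

K. Takabatake and S. Akaho. Reconsidering dependency networks from an information geometry perspective. arXiv:2604.01117, 2026.
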